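\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Self-Tuning Consensus ALADIN: Global Convergence at the Rate of the Best Metric and an Extension to Non-convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Consensus ALADIN (C-ALADIN) solves distributed consensus problems by exchanging one vector per agent and round, and it learns curvature matrices from these vectors. The Lyapunov argument behind its global convergence needs constant matrices, and its BFGS version can in fact cycle on a strongly convex problem. We give a rank-two update under which the matrices can be learned without line search, function values or rejected steps. The method converges on every closed convex problem that has a primal--dual solution, with no boundedness or summability assumption on the matrices. If the local objectives are smooth and strongly convex, it needs $O(\sqrt\kappa\,\ln(1/\varepsilon))$ rounds after an explicit burn-in. Here $\kappa$ is the condition number under the best choice of matrices, which the method does not know. Its asymptotic convergence factor is at most $(\sqrt{\kappa^*}-1)/(\sqrt{\kappa^*}+1)$, where $\kappa^*$ is the best local condition number. This is the tight guarantee for optimally preconditioned Peaceman--Rachford splitting, and it is obtained for scalar, diagonal and full matrix penalties alike. With full matrices and Lipschitz Hessians the convergence is Q-superlinear. For smooth non-convex problems, a variant with the same communication converges globally, and Q-superlinearly to nondegenerate minimizers even when the agents' Hessians are indefinite.
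\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{S}{plitting} methods such as ADMM \cite{Boyd} and ALADIN \cite{HFD} are standard tools in distributed control, power systems and federated learning. Their speed depends strongly on a penalty parameter, or more generally on one matrix per agent. Good values depend on curvature information that is rarely available in advance. This paper shows that the matrices can be learned from the messages that the method already sends, at no loss in the asymptotic rate.

\subsection{The Road to Self-Tuning Consensus ALADIN}

We study the consensus problem
\begin{equation}\label{eq:problem}
\min_{x_i,z\in\R^n}\ \sum_{i=1}^N f_i(x_i)+\psi(z)\qquad\text{s.t.}\quad x_i=z,\quad i=1,\dots,N .
\end{equation}
Agent $i$ knows $f_i$. A master knows the closed proper convex function $\psi$, which may be zero.

Du and Wang \cite{DW} introduced C-ALADIN for the case $\psi=0$. Each agent solves a proximal problem and uploads only its minimizer. From it the master recovers a gradient and a secant pair, updates a matrix $B_i$, solves a consensus quadratic program (QP), and broadcasts only $z$. Their aim is Newton-like speed at the communication cost of ADMM, with no globalization procedure.

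The available theory covers two separate regimes. With constant matrices, a Lyapunov function gives global convergence for convex problems \cite{DW,HJ,DWJR}, at a rate that depends on how well the matrices were chosen. With changing matrices this Lyapunov function changes too, and the analysis in \cite{DW,DWJR} is local. The restriction is real: in Section~\ref{sec:cases} Consensus BFGS ALADIN cycles on a strongly convex problem in one variable. A recent variant admits Hessian updates and keeps global convergence on convex problems \cite{DWuJR}.

Convergence alone does not show that learning the matrices helps. There is a natural benchmark for that. If $f=\sum_i f_i(x_i)$ has condition number $\kappa$ in some metric, then Peaceman--Rachford splitting in that metric, optimally scaled, contracts by
\begin{equation}\label{eq:q}
q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\end{equation}
per round, and this worst-case factor is tight \cite{GB}. We ask whether a method that knows neither the metric nor $\kappa$ can reach the factor of the best metric, while remaining convergent on all convex problems. We show that it can. To our knowledge, no earlier adaptive penalty rule for ADMM or ALADIN has both guarantees.

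The method is driven by one observable number, the relative distance $r$ by which the agents miss the point proposed to them. A small $r$ forces the residual to contract. A large $r$ forces our update to move the matrices toward every good metric. Thus each round makes progress on either the solution or the matrices.

\subsection{Non-convex Problems via Self-Tuning Consensus ALADIN}

Non-convex problems are the main motivation of \cite{DW}. At a minimizer of $\sum_i f_i$ the individual Hessians may be indefinite. The local theorem of \cite{DWJR} assumes that all of them are positive definite, and without this assumption Reduced Consensus ALADIN can diverge for every penalty (Section~\ref{sec:cases}). We let the agents work with convexified objectives and let the master account for the concave remainder.

Our contributions are the following.

a) We give a rank-two update for C-ALADIN and prove global convergence for closed convex objectives (Theorem~\ref{thm:global}).

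b) We prove an accelerated global linear rate relative to every fixed metric. The error in the initial penalty enters only polylogarithmically (Theorem~\ref{thm:rate}).

c) We prove that the asymptotic factor is at most $q(\kappa^*)$ for the best local condition number $\kappa^*$. With full matrices and Lipschitz Hessians, convergence is Q-superlinear (Theorem~\ref{thm:local}).

d) For smooth non-convex objectives we prove global convergence together with Q-superlinear convergence to nondegenerate minimizers (Theorem~\ref{thm:nonconvex}).

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:alg} and~\ref{sec:anchored} describe the convex and non-convex algorithms. Section~\ref{sec:conv} proves the basic lemmas and states the theorems, whose proofs are in the appendices. Section~\ref{sec:cases} contains examples, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

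\section{Preliminaries}\label{sec:prelim}

The index $i$ always denotes an agent, and $j,k$ denote rounds. Within one round, a superscript $+$ marks the next value. We stack $x=(x_1,\dots,x_N)$ and $\bz=(z,\dots,z)$. Let $f(x)=\sum_i f_i(x_i)$, and let $h(\bz)=\psi(z)$ with $h=+\infty$ off the consensus subspace. Then \eqref{eq:problem} is the minimization of $f+h$. Unless stated otherwise, the $f_i$ are closed, proper and convex. A \emph{primal--dual solution} is a pair $(x^*,g^*)$ with $g^*\in\partial f(x^*)$ and $-g^*\in\partial h(x^*)$.

\subsection{C-ALADIN in a Nutshell}

The state consists of $x$, a subgradient $g\in\partial f(x)$, and matrices $B_i\succ0$. Write $Bx=(B_1x_1,\dots,B_Nx_N)$ and $\|x\|_B^2=\ip{x}{Bx}$. The master solves the consensus QP
\begin{equation}\label{eq:QP}
z=\argmin_{\zeta}\ \psi(\zeta)+\sum_{i=1}^N\Big(g_i^\top(\zeta-x_i)+\tfrac12\|\zeta-x_i\|_{B_i}^2\Big).
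\end{equation}
For $\psi=0$ the solution is $z=(\sum_iB_i)^{-1}\sum_i(B_ix_i-g_i)$. Put $\Delta=\bz-x$. The optimality condition of \eqref{eq:QP} is
\begin{equation}\label{eq:KKT}
-(g+B\Delta)\in\partial h(x+\Delta).
\end{equation}
We call $\nu=\|\Delta\|_B$ the \emph{residual}. It vanishes exactly when $(x,g)$ is a primal--dual solution.

In \cite{DW}, agent $i$ next forms $\lambda_i=B_i(x_i-z)-g_i$ and computes
\begin{equation}\label{eq:oldlocal}
x_i^+=\argmin_\xi\ f_i(\xi)+\lambda_i^\top\xi+\tfrac\rho2\|\xi-z\|^2,\qquad g_i^+=\rho(z-x_i^+)-\lambda_i .
\end{equation}
Reduced Consensus ALADIN keeps $B_i=\rho I$. Consensus BFGS ALADIN applies a damped BFGS update with the pairs $s=x^+-x$, $y=g^+-g$. If the proximal term in \eqref{eq:oldlocal} is replaced by $\frac12\|\xi-z\|_{B_i}^2$ and $B$ is constant, as in \cite{HJ,DWJR}, the iteration is Peaceman--Rachford splitting \cite{LM} in the metric $B$. We start from this form.

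\subsection{Metrics and the Best Condition Number}

One notation covers the four kinds of penalty in Table~\ref{tab:formats}. A \emph{format} arranges the $Nn$ coordinates of $x$ in the diagonal blocks of a rectangular block-diagonal matrix with $d$ rows. A \emph{metric} is a symmetric positive definite $d\times d$ matrix with the matching square diagonal blocks, and it acts on $x$ by left multiplication. Then $\ip xy=\tr(x^\top y)$ is the usual inner product, and $xy^\top$ has the block structure of a metric. For example, $xy^\top=\operatorname{diag}(x_iy_i^\top)$ in the full format, and $xy^\top=\ip xy$ in the scalar format.

\begin{table}[h]
\centering
\caption{The four formats.}\label{tab:formats}
\begin{tabular}{|l|l|l|c|}
\hline
Format & Action on $x_i$ & Blocks of $x$ & $d$\\ \hline
Full & any $B_i\succ0$ & the columns $x_i$ & $Nn$\\
Diagonal & diagonal $B_i$ & single coordinates & $Nn$\\
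Agent-wise scalar & $B_i=\rho_iI$ & the rows $x_i^\top$ & $N$\\
Scalar & $B_i=\rho I$ & one row of length $Nn$ & $1$\\ \hline
\end{tabular}
\end{table}

Fix a format. Let $P$ be a metric and $\kappa\ge1$. We call $f$ \emph{$(P,\kappa)$-regular} on an open convex set $U$ if both $f-\frac1{2\sqrt\kappa}\|\cdot\|_P^2$ and $\frac{\sqrt\kappa}2\|\cdot\|_P^2-f$ are finite and convex on $U$. Thus $f$ has condition number $\kappa$ in the metric $P$, and $P$ is optimally scaled. With $q=q(\kappa)$ we write
\[
\gamma_*=1-q^2=\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}\ge\frac1{\sqrt\kappa}.
\]
If $s$ is the difference of two points of $U$ and $y$ is the difference of their gradients, then
\begin{equation}\label{eq:secant}
\|Ps+y\|_{P^{-1}}^2\le\frac{4\ip sy}{\gamma_*},\qquad
\ip sy\ge\frac{\|s\|_P^2}{\sqrt\kappa},\qquad
\|y\|_{P^{-1}}\le\sqrt\kappa\,\|s\|_P .
\end{equation}
Indeed, for $f\in C^2$ we have $y=Hs$ with an averaged Hessian $H$. The eigenvalues $t$ of $H$ relative to $P$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, where $(1+t)^2\le4t/\gamma_*$. The general case follows by mollification.

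The \emph{best local condition number} $\kappa^*$ at a solution $x^*$ is the infimum of all $\kappa$ such that $f$ is $(P,\kappa)$-regular near $x^*$ for some metric $P$. In the full format, $\kappa^*=1$ whenever each $f_i$ has a continuous positive definite Hessian near the solution.

\section{Self-Tuning Consensus ALADIN}\label{sec:alg}

\subsection{The Miss Ratio}

Let $\beta\in(0,\frac12]$ be a relaxation parameter. The master proposes the move $w=(1-\beta)\Delta$, and agent $i$ computes
\begin{equation}\label{eq:local}
x_i^+=\argmin_\xi\ f_i(\xi)-(g_i+B_iw_i)^\top\xi+\tfrac12\|\xi-x_i-w_i\|_{B_i}^2 .
\end{equation}
The agents miss the proposed point by $v=x+w-x^+$. As in \cite{DW}, the optimality condition reveals a subgradient, namely $g^+=g+B(w+v)\in\partial f(x^+)$. The secant pair is therefore
\begin{equation}\label{eq:sy}
s=w-v,\qquad y=B(w+v),\qquad \ip sy=\|w\|_B^2-\|v\|_B^2\ge0 .
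\end{equation}
Define the \emph{miss ratio} and the \emph{gain} by
\begin{equation}\label{eq:r}
r=\|v\|_B/\|w\|_B\in[0,1],\qquad \gamma=1-r^2 .
\end{equation}

\subsection{The Rank-Two Update}

For a weight $\theta\in[0,\frac18]$ we set
\begin{equation}\label{eq:update}
B^+=B+\theta\,\frac{yy^\top-Bss^\top B}{4\|w\|_B^2}.
\end{equation}
If $w=0$, then $x^+=x$, and we put $r=0$ and $B^+=B$. In the full format each block of \eqref{eq:update} contains the two rank-one terms of the BFGS formula. They now carry a common coefficient, and the secant equation is not enforced.

By \eqref{eq:sy}, $yy^\top-Bss^\top B=2B(wv^\top+vw^\top)B$. Hence
\begin{equation}\label{eq:X}
B^+=B^{1/2}(I+X)B^{1/2},\qquad \|X\|_F\le\theta r .
\end{equation}
Since $1-t\ge e^{-4t/3}$ for $0\le t\le\frac14$, it follows that
\begin{equation}\label{eq:m}
e^{-m}B\preceq B^+\preceq e^{m}B
\end{equation}
with $m=\frac43\theta r$. In particular $B^+$ is a metric.

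\subsection{Algorithm Structure}

A change of metric can increase the residual. We limit this effect with a balance $b_k$. The gain of each round is credited to it, and the change of the metric is charged to it.

\begin{algorithm}[h]
\caption{Self-Tuning Consensus ALADIN}\label{alg:main}
\textbf{Initialization:} a format, any metric $B_1$, any $x_1$ with $g_1\in\partial f(x_1)$, an exponent $p\in(0,1)$, and a credit $b_1=b\in[0,\infty]$.

\textbf{For} $k=1,2,\dots$
\begin{enumerate}
\item The master solves \eqref{eq:QP} and broadcasts $z_k$.
\item Each agent solves \eqref{eq:local} with $\beta_k=1/(2\sqrt k)$ and uploads its minimizer.
\item The master recovers $g_{k+1}$, $r_k$ and $\gamma_k$. With $Q_k=\sum_{j\le k}r_j^2$ it sets
\[
\bar\theta_k=\tfrac18(1+Q_k/d)^{-p},\qquad
\theta_k=\min\{\bar\theta_k,\ b_k+\gamma_k/8\},\qquad
b_{k+1}=b_k+\gamma_k/8-\theta_kr_k .
\]
\item The metric is updated by \eqref{eq:update} with $\theta=\theta_k$.
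\end{enumerate}
\end{algorithm}

The balance is never negative. We call round $k$ \emph{capped} if $\theta_k<\bar\theta_k$. In a capped round, $\theta_k\ge\gamma_k/8$.

\begin{remark}
One proximal solve provides $(x_1,g_1)$. Afterwards each agent uploads one vector per round. The master broadcasts one vector and one scalar. The scalar is the coefficient in \eqref{eq:update}, from which each agent updates its own block. In the scalar format it is the new penalty itself.
\end{remark}

\section{Anchored Consensus ALADIN}\label{sec:anchored}

In this section $\psi=0$, and the $f_i$ have $L$-Lipschitz gradients but need not be convex. Let $F(z)=\sum_if_i(z)$ and $\rho\ge3L$, $\rho>0$. The functions $\tilde f_i=f_i+\frac\rho2\|\cdot\|^2$ have curvature between $2\rho/3$ and $4\rho/3$, and $F=\sum_i\tilde f_i-\frac{N\rho}2\|\cdot\|^2$. The master linearizes the concave term at an \emph{anchor} $a$, which gives $\psi_a(z)=-N\rho\,a^\top z+\frac{N\rho}2\|a\|^2$.

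Let $z_k(a)$ and $E_k(a)$ be the solution and the optimal value of \eqref{eq:QP} in round $k$ with $\psi=\psi_a$. Then $E_k$ is a quadratic function known to the master, and
\begin{equation}\label{eq:Ek}
z_k(a)=\Big(\sum_iB_i\Big)^{-1}\Big(N\rho\,a+\sum_i(B_ix_i-g_i)\Big),\qquad \nabla E_k(a)=N\rho\,(a-z_k(a)).
\end{equation}

\begin{algorithm}[h]
\caption{Anchored Consensus ALADIN}\label{alg:anchored}
Choose any $a_0\in\R^n$. Run Algorithm~\ref{alg:main} on the $\tilde f_i$ in the full format, starting from the metric $\rho I$, with three changes.
\begin{enumerate}
\item In Step 1 use $\psi=\psi_{a_k}$, where $a_k$ minimizes $E_k$ over the ball $\|a-a_{k-1}\|\le R_k$ and $R_k=1/(\sqrt k\,\ln(k+1))$.
\item In Step 3 use $\theta_k=\gamma_k/8$.
\item After Step 4, clip the eigenvalues of each block to $[2\rho/3,\,4\rho/3]$.
\end{enumerate}
\end{algorithm}

The anchor solves a standard trust-region subproblem and is never transmitted. The radii are fixed in advance and every step is accepted. If $a_k$ is in the interior of the ball, then $z_k=a_k$. In that case $z_k$ is the C-ALADIN step for the original $f_i$ with the possibly indefinite matrices $B_i-\rho I$.

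\section{Convergence Analysis}\label{sec:conv}

We first prove four lemmas that are used throughout. The first says that a small miss ratio contracts the residual.

\begin{lemma}\label{lem:residual}
Let $B^+$ be any metric satisfying \eqref{eq:m} for some $m\ge0$, and let $h$ be unchanged. Then
\begin{equation}\label{eq:res}
\nu^+\le e^{m/2}\big(\beta+(1-\beta)r\big)\nu\le e^{m/2-\gamma/4}\,\nu .
\end{equation}
For the update \eqref{eq:update} we also have
\begin{equation}\label{eq:res2}
\nu^+\le(r+\theta r^2+2\beta)\,\nu\le2(r+\beta)\,\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\Delta$ solve \eqref{eq:KKT} for $(x^+,g^+)$ and the old metric $B$. Put $\tilde\nu=\|\tilde\Delta\|_B$ and $\omega=\tilde\Delta-\beta\Delta$. By \eqref{eq:sy}, the points $x+\Delta$ and $x^++\tilde\Delta$ differ by $\omega-v$, and their subgradients in \eqref{eq:KKT} differ by $-B(\omega+v)$. Monotonicity of $\partial h$ gives $\|\omega\|_B\le\|v\|_B$. Hence $\tilde\nu\le(\beta+(1-\beta)r)\nu$.

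Now change the metric. Monotonicity gives $\ip{B^+\Delta^+-B\tilde\Delta}{\Delta^+-\tilde\Delta}\le0$, that is,
\[
(\nu^+)^2+\tilde\nu^2\le\ip{\Delta^+}{(B+B^+)\tilde\Delta}\le\|Z+Z^{-\top}\|\,\nu^+\tilde\nu,\qquad Z=(B^+)^{1/2}B^{-1/2}.
\]
The singular values $\sigma$ of $Z$ lie in $[e^{-m/2},e^{m/2}]$, and those of $Z+Z^{-\top}$ are $\sigma+1/\sigma$. Thus $(\nu^+-e^{m/2}\tilde\nu)(\nu^+-e^{-m/2}\tilde\nu)\le0$, so $\nu^+\le e^{m/2}\tilde\nu$. The second inequality in \eqref{eq:res} follows from $(1-\beta)(1-r)\ge\gamma/4$. For \eqref{eq:res2} use $e^{2\theta r/3}\le1+\theta r$.
\end{proof}

We measure the distance from $B$ to a metric $P$ by the S-divergence \cite{Sra} and by a trace:
\[
S=\ln\det\tfrac{B+P}2-\tfrac12\ln\det B-\tfrac12\ln\det P,\qquad \Psi=\tr(P^{-1}B+B^{-1}P).
\]
In terms of the eigenvalues $t$ of $P^{-1}B$, we have $S=\frac12\sum\ln\frac{t+1/t+2}4$ and $\Psi=\sum(t+1/t)$. Since $t+1/t\ge2$, Jensen's inequality gives
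\begin{equation}\label{eq:SPsi}
0\le S\le\tfrac d2\ln\tfrac\Psi{2d}.
\end{equation}
The next lemma is the central one. To first order in $\theta$, the update moves $B$ toward $P$ whenever the observed gain is below the gain $\gamma_*$ that $P$ guarantees.

\begin{lemma}\label{lem:learn}
Let $f$ be $(P,\kappa)$-regular on a set containing $x$ and $x^+$. Then the update \eqref{eq:update} satisfies
\begin{align}
S^+&\le S-\frac\theta4\Big(1-\frac\gamma{\gamma_*}\Big)+\frac{\theta^2r^2}2\ \le\ S-\frac{\theta r^2}8+\frac{q^2}{1-q^2},\label{eq:S}\\
\Psi^+&\le\Psi+\theta\Big(\frac{2\gamma}{\gamma_*}-\frac{\gamma_*}{8\gamma}\Big).\label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
The case $w=0$ is immediate, so let $w\ne0$. For a metric $M$ put
\[
A_M=\|Ms+y\|_{M^{-1}}^2=\|s\|_M^2+\|y\|_{M^{-1}}^2+2\ip sy>0 .
\]
By \eqref{eq:sy}, $A_B=4\|w\|_B^2$ and $4\ip sy=\gamma A_B$. So \eqref{eq:secant} gives
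\begin{equation}\label{eq:ratio}
0<A_P/A_B\le\gamma/\gamma_* .
\end{equation}
The update and all scalar quantities are invariant under $s\mapsto Cs$, $y\mapsto C^{-1}y$, $M\mapsto C^{-1}MC^{-1}$ for a metric $C$.

To prove \eqref{eq:S}, normalize $B=I$, so that $X=\theta(yy^\top-ss^\top)/A_B$. Concavity of $\ln\det$ and the bound $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$ give
\[
S^+-S\le\tr\big((I+P)^{-1}X\big)-\tfrac12\tr X+\tfrac12\|X\|_F^2=-\tfrac12\tr(KX)+\tfrac12\|X\|_F^2 ,
\]
where $K=(P-I)(P+I)^{-1}$. For $t>0$ we have $1-\frac1t\le2\frac{t-1}{t+1}\le t-1$. Hence $I-P^{-1}\preceq2K\preceq P-I$, and
\[
2\ip y{Ky}-2\ip s{Ks}\ge\|y\|^2-\|y\|_{P^{-1}}^2+\|s\|^2-\|s\|_P^2=A_B-A_P .
\]
With \eqref{eq:X} and \eqref{eq:ratio} this is the first inequality in \eqref{eq:S}. The second follows from $\theta\le\frac18$ and $1-\gamma/\gamma_*=(r^2-q^2)/(1-q^2)$.

To prove \eqref{eq:Psi}, normalize $P=I$ instead. Write $X=X_y-X_s$, where
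\[
X_y=\frac\theta{A_B}B^{-1/2}yy^\top B^{-1/2},\qquad X_s=\frac\theta{A_B}B^{1/2}ss^\top B^{1/2}.
\]
Both lie between $0$ and $\theta I$, so $X^2\preceq2X_y^2+2X_s^2\preceq\frac14(X_y+X_s)$. Therefore
$(I+X)^{-1}\preceq I-X+2X^2\preceq I-\frac12X_y+\frac32X_s$. Taking the traces of $B^+$ and $(B^+)^{-1}$ yields
\[
\Psi^+-\Psi\le\frac\theta{A_B}\Big(2A_P-\tfrac12\big(\|Bs\|^2+\|B^{-1}y\|^2\big)\Big).
\]
By the Cauchy--Schwarz inequality,
\[
A_B^2\le4\big(\|s\|_B^2+\|y\|_{B^{-1}}^2\big)^2\le4A_P\big(\|Bs\|^2+\|B^{-1}y\|^2\big).
\]
Together with \eqref{eq:ratio} this gives \eqref{eq:Psi}.
\end{proof}

For Algorithm~\ref{alg:main}, comparison with an integral and $Q_k\le k$ give
\begin{equation}\label{eq:T}
T_k:=\sum_{j\le k}\bar\theta_jr_j^2\le\frac d{8(1-p)}\,(1+k/d)^{1-p}.
\end{equation}

\begin{lemma}\label{lem:regret}
In Algorithm~\ref{alg:main}, let $f$ be $(P,\kappa)$-regular on a set containing $x_j$ for all $j\ge j_0$. Let $n_k$ be the number of capped rounds in $[j_0,k]$. Then
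\[
\sum_{j=j_0}^k\Big(1-\frac{\gamma_j}{\gamma_*}\Big)\le\frac4{\bar\theta_k}\max_{j_0\le j\le k}S_j+2T_k+n_k .
\]
\end{lemma}

\begin{proof}
Multiplying the first inequality in \eqref{eq:S} by $4/\bar\theta_j$ gives
\[
\frac{\theta_j}{\bar\theta_j}\Big(1-\frac{\gamma_j}{\gamma_*}\Big)\le\frac{4(S_j-S_{j+1})}{\bar\theta_j}+2\bar\theta_jr_j^2 .
\]
Dropping the factor $\theta_j/\bar\theta_j$ changes nothing in an uncapped round. In a capped round it raises the left side by at most $1$. Now sum by parts, using that $S_j\ge0$ and that $1/\bar\theta_j$ is nondecreasing.
\end{proof}

The last lemma relates the residual to a primal--dual solution $(x^*,g^*)$. Put
\[
V=\|B(x-x^*)+g-g^*\|_{B^{-1}},\qquad
G=\ip{x-x^*}{g-g^*}+\ip{\bz-x^*}{g^*-g-B\Delta}.
\]
Both terms of $G$ are nonnegative, by monotonicity and \eqref{eq:KKT}.

\begin{lemma}\label{lem:dist}
We have $G+\nu^2\le V\nu$ and, under \eqref{eq:m}, $(V^+)^2\le e^m(V^2-2\beta\nu^2)$. If $f$ is $(P,\kappa)$-regular on a set containing $x$ and $x^*$, then
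\begin{equation}\label{eq:error}
\nu\le2\sqrt{\kappa\Psi}\,\|x-x^*\|_P,\qquad \|x-x^*\|_P\le2\kappa\sqrt\Psi\,\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=B(x-x^*)+g-g^*$. Expanding $G$ gives $G+\nu^2=-\ip\ell\Delta\le V\nu$. In the old metric, the local step replaces $\ell$ by $\ell+Bs+y=\ell+2(1-\beta)B\Delta$. Since $\ip\ell\Delta\le-\nu^2$, its squared norm is at most $V^2-4\beta(1-\beta)\nu^2\le V^2-2\beta\nu^2$. This squared norm equals
\[
\|x^+-x^*\|_B^2+\|g^+-g^*\|_{B^{-1}}^2+2\ip{x^+-x^*}{g^+-g^*}.
\]
All three terms are nonnegative, so the change of metric multiplies it by at most $e^m$.

Finally, $B\preceq\Psi P$, $B^{-1}\preceq\Psi P^{-1}$ and \eqref{eq:secant} give $V\le2\sqrt{\kappa\Psi}\|x-x^*\|_P$. Combine this with $\nu\le V$ and with $\|x-x^*\|_P^2/\sqrt\kappa\le G\le V\nu$.
\end{proof}

\subsection{Global Convergence in the Convex Case}

The first theorem allows nonsmooth objectives and local constraints.

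\begin{theorem}\label{thm:global}
Let the $f_i$ and $\psi$ be closed, proper and convex, and suppose that a primal--dual solution exists. Run Algorithm~\ref{alg:main} with $b<\infty$, in any format and from any initialization. Then the primal and dual residuals $\Delta_k$ and $B_k\Delta_k$ tend to zero, and $f(x_k)+\psi(z_k)$ tends to the optimal value. If the set of minimizers is bounded, the distance from $z_k$ to this set tends to zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\subsection{Global Rate Relative to the Best Metric}

\begin{theorem}\label{thm:rate}
For each $p\in(0,1)$ there is a constant $C_p\ge1$ with the following property. Let $f$ be $(P,\kappa)$-regular on the whole space, and let the initial metric satisfy $\chi^{-1}P\preceq B_1\preceq\chi P$. Put
\[
k_0=C_p\,d\,\big(\kappa^{1/(2p)}+(\ln\chi)^{1/(1-p)}\big).
\]
If $b\in[k_0,\infty]$, then no round of Algorithm~\ref{alg:main} is capped, and
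\begin{equation}\label{eq:mainrate}
\nu_{k+1}\le\exp\Big(-\frac k{12\sqrt\kappa}\Big)\,\nu_1\qquad\text{for all }k\ge k_0 .
\end{equation}
For $\varepsilon\le\frac12$, the bound $\|x_k-x^*\|_P\le\varepsilon\|x_1-x^*\|_P$ holds after $O\big(k_0+\sqrt\kappa\,\ln(d\kappa\chi/\varepsilon)\big)$ rounds. If $\kappa=1$, then also $\nu_{k+1}\le(k_0/k)^{k/2}\nu_1$ for all $k\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
The iterates are the same for all $b\ge k_0$, so overestimating $b$ costs nothing here. They do not depend on $P$, $\kappa$ or $\chi$. With $b=\infty$ the bound therefore holds for all metrics $P$ at once. For $p$ near $1$, the exponent of $\kappa$ in $k_0$ is near $\frac12$. In the scalar format $d=1$, and the bound is independent of $n$ and $N$. Its leading term $\sqrt\kappa\,\ln(1/\varepsilon)$ then matches the high-dimensional lower bound of \cite{AS} for span-type methods.
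\end{remark}

\subsection{Asymptotic Factor and Superlinear Convergence}

The next theorem recovers the exact constant in \eqref{eq:q}. It needs regularity only near the solution, but it holds from every initialization and for every finite credit, including $b=0$.

\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:global}, let $x^*=(z^*,\dots,z^*)$ be a solution with $\kappa^*<\infty$.
\begin{enumerate}
\item[a)] In every format,
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt{\kappa^*}-1}{\sqrt{\kappa^*}+1},
\]
and the same bound holds for $\|z_k-z^*\|$.
\item[b)] In the full format, suppose that each $f_i$ has a positive definite Lipschitz Hessian near $z^*$. Then $\sum_kr_k^2<\infty$, and there is a constant $C$ such that, for large $k$,
\begin{equation}\label{eq:super}
\|x_{k+1}-x^*\|\le C(r_k+\beta_k)\|x_k-x^*\|,\qquad \|x_k-x^*\|\le(C/k)^{k/2}.
\end{equation}
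In particular, convergence is Q-superlinear.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

No smoothness or nondegeneracy of $\psi$ is required in Theorems~\ref{thm:rate} and~\ref{thm:local}.

\subsection{Global and Superlinear Convergence in the Non-convex Case}

\begin{theorem}\label{thm:nonconvex}
Let the $f_i$ have $L$-Lipschitz gradients, let $F=\sum_if_i$ be bounded below, and let $\rho\ge3L$, $\rho>0$. From any initialization, Algorithm~\ref{alg:anchored} has the following properties.
\begin{enumerate}
\item[a)] $\|x_k-\bz_k\|=O(R_k)$ and $\nabla F(z_k)\to0$. Moreover, $\min_{j\le k}\|\nabla F(z_j)\|=O(\ln k/\sqrt k)$.
\item[b)] Suppose that $z^*$ is a limit point of $(z_k)$, that each $f_i$ has a Lipschitz Hessian near $z^*$, and that $\nabla^2F(z^*)\succ0$. Then $z_k\to z^*$ and $\sum_kr_k^2<\infty$, and \eqref{eq:super} holds. The matrices $\nabla^2f_i(z^*)$ may be indefinite.
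\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonconvex}.
\end{proof}

\section{Case Studies}\label{sec:cases}

The following examples are exact and can be checked by hand. The first two show that the algorithms of \cite{DW} had to be modified.

\subsection{A Convex Problem on Which Consensus BFGS ALADIN Cycles}

Let $N=2$, $n=1$, $\rho>0$, $\varphi=(1+\sqrt5)/2$ and $\sigma=4\varphi+3<10$. Let $f_1=f_2=\phi$ be even, with $\phi''=\rho$ on $(-1,1)$ and $\phi''=\sigma\rho$ outside. Then $\phi'(1)=\rho$ and $\phi'(\varphi)=(3\varphi+2)\rho$.

If the two agents are at $t$ and $-t$ and hold the same number $B$, then $z=0$. The local step \eqref{eq:oldlocal} becomes
\[
\phi'(t^+)+\rho t^+=\phi'(t)-Bt ,
\]
and the BFGS update is the secant slope. Direct substitution gives
\[
(t,B):\quad(\varphi,3\rho)\to(1,\sigma\rho)\to(-\varphi,3\rho)\to(-1,\sigma\rho)\to(\varphi,3\rho).
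\]
The damping of \cite{DW} is never activated, because $3/\sigma>1/5$. This is a version of the familiar four-cycle of the secant method.

\subsection{A Non-convex Problem on Which Reduced Consensus ALADIN Diverges}

Let $f_1(t)=f_2(t)=-t^2/2$ and $f_3(t)=3t^2/2$, so that $F(t)=t^2/2$. The local problems are well posed for $\rho>1$. With $B_i=\rho$, the first two agents satisfy $(\rho-1)x_i^+=2\rho z-(\rho+1)x_i$. Their difference is multiplied by $-(\rho+1)/(\rho-1)$ in every round. The method thus diverges from points arbitrarily close to the solution, however large $\rho$ is. So \cite[Theorem 8]{DW} needs an additional hypothesis for the reduced method. Theorem~\ref{thm:nonconvex} covers this example.

\subsection{Ill-Conditioned Heterogeneous Data}

Let $f_i(\xi)=\sum_l\phi(u_{il}^\top\xi-c_{il})$ with $1\le\phi''\le\kappa$, and suppose that the feature vectors $u_{il}$ of each agent span $\R^n$. In the full format, $f$ is $(P,\kappa)$-regular with $P_i=\sqrt\kappa\sum_lu_{il}u_{il}^\top$. The rate in \eqref{eq:mainrate} therefore depends only on the loss $\phi$. The conditioning of the features and the differences between agents enter the round count only through $\ln\chi$.

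\section{Related Work}\label{sec:related}

ALADIN is due to Houska, Frasch and Diehl \cite{HFD}, whose non-convex global result relies on a separate globalization procedure. The recovery of gradients and multipliers from single vectors is taken from \cite{DW}, and the use of $B_i$ in the proximal term from \cite{HJ,DWJR}. For a constant metric, Lemmas~\ref{lem:residual} and~\ref{lem:dist} are the classical nonexpansiveness and Fej\'er estimates \cite{LM}. Giselsson and Boyd \cite{GB} prove the tight factor \eqref{eq:q} and select the metric offline from known curvature bounds.

Adaptive penalties include residual balancing \cite{HYW}, spectral rules \cite{Xu} and non-stationary Douglas--Rachford steps \cite{LT}. Their convergence proofs require summable changes of the penalty. They show that adaptation does no harm, but not that it finds a good penalty. The relocated iterations of \cite{ABDT} give a general framework for transporting the state when a step size changes. Keeping the pair $(x,g)$ fixed plays the same role here. A secant-based ADMM for discretized gradient flows is analyzed in \cite{JL}.

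Newton-type splitting methods \cite{TP,TSP} apply quasi-Newton directions to the fixed-point residual and are globalized by a line search. Each trial point can cost a communication round. In Algorithm~\ref{alg:main}, superlinear convergence comes from the penalty alone.

The closest work in spirit learns a matrix online. Jiang, Jin and Mokhtari \cite{JJM} use regret bounds to combine a global linear rate of order $1/\kappa$ with superlinear convergence. Kunstner et al.\ \cite{Kunstner} and Gao et al.\ \cite{Gao} compete with the best preconditioner for gradient descent. Zhang, Gao and Udell \cite{ZGU} bring online scaling to operator splitting. We share the regret viewpoint with this line of work, and our weights $\bar\theta_k$ follow adaptive step sizes such as \cite{DHS}. What we add is Lemma~\ref{lem:learn} and its coupling with Lemma~\ref{lem:residual}, which yield the factor $q(\kappa^*)$.

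Trace and determinant potentials are standard for BFGS \cite{BN}, and bounds of the form $(C/k)^{k/2}$ are known for it locally \cite{RN}. Trust regions without an acceptance test appear in \cite{CS}. The end of Appendix~\ref{app:nonconvex} uses a condition of Dennis--Mor\'e type \cite{DM}.

\section{Conclusion \& Outlook}\label{sec:conclusion}

The matrices of C-ALADIN can be learned from one vector per agent and round. Global convergence on convex problems is preserved, and the asymptotic factor is at most the one guaranteed by the best metric. With an anchor at the master, the same update gives global and superlinear convergence on smooth non-convex problems.

Several limitations remain. The burn-in is proportional to $d$, which equals $Nn$ in the full and diagonal formats. For nonsmooth $f_i$ we prove convergence but no comparison with the best metric. The non-convex method needs an upper bound on $L$. The constants were not optimized, and we report no numerical experiments.

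\appendices

\section{Proof of Theorem \ref{thm:global}}\label{app:global}

\begin{proof}
Let $m_j=\frac43\theta_jr_j$ and $M_k=\sum_{j<k}m_j$. This sum may diverge. By \eqref{eq:res} and the definition of the balance,
\begin{equation}\label{eq:a1}
e^{M_k}\nu_k\le\nu_1\exp\sum_{j<k}\big(2\theta_jr_j-\gamma_j/4\big)=\nu_1e^{2(b-b_k)}\le e^{2b}\nu_1 .
\end{equation}
Lemma~\ref{lem:dist} gives $e^{-M_{j+1}}V_{j+1}^2\le e^{-M_j}V_j^2-j^{-1/2}e^{-M_j}\nu_j^2$. By \eqref{eq:res}, the sequence $e^{-M_j}\nu_j^2$ is nonincreasing. Summing over $j$ therefore gives
\begin{equation}\label{eq:a2}
V_k\le e^{M_k/2}V_1,\qquad e^{-M_k/2}\nu_k\le k^{-1/4}V_1 .
\end{equation}
Interpolating between \eqref{eq:a1} and \eqref{eq:a2},
\[
\delta_k:=e^{M_k/2}\nu_k=\big(e^{M_k}\nu_k\big)^{2/3}\big(e^{-M_k/2}\nu_k\big)^{1/3}\longrightarrow0 .
\]
Since $e^{-M_k}B_1\preceq B_k\preceq e^{M_k}B_1$, both $\|\Delta_k\|_{B_1}$ and $\|B_k\Delta_k\|_{B_1^{-1}}$ are at most $\delta_k$. Moreover $G_k\le V_k\nu_k\le V_1\delta_k\to0$.

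Define the nonnegative closed convex functions
\[
D_f(x)=f(x)-f(x^*)-\ip{g^*}{x-x^*},\qquad D_h(x)=h(x)-h(x^*)+\ip{g^*}{x-x^*}.
\]
By the subgradient inequalities at $x_k$ and $\bz_k$, the values $D_f(x_k)$ and $D_h(\bz_k)$ are bounded by the two terms of $G_k$. So both tend to zero. Their sum is $f(x_k)+\psi(z_k)-(f+h)(x^*)+\ip{g^*}{\Delta_k}$, which proves convergence of the objective value.

The closed convex function $(x,x')\mapsto D_f(x)+D_h(x')+\|x-x'\|$ vanishes exactly when $x=x'$ is a minimizer of $f+h$. If this set is bounded, all sublevel sets of the function are compact. The minimizing sequence $(x_k,\bz_k)$ then approaches the set.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
A primal--dual solution exists, because $f$ is smooth and strongly convex. First let $b=\infty$, so that $\theta_j=\bar\theta_j$. Put $t=k/d$. We have $\Psi_1\le2d\chi$. By \eqref{eq:Psi} and \eqref{eq:SPsi}, for $j\le k+1$,
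\begin{equation}\label{eq:b1}
\Psi_j\le2d\chi+k\sqrt\kappa,\qquad S_j\le\tfrac d2\ln(\chi+t\sqrt\kappa).
\end{equation}
Lemma~\ref{lem:regret} with $j_0=1$ and $n_k=0$ now gives
\begin{equation}\label{eq:b2}
k-\frac1{\gamma_*}\sum_{j\le k}\gamma_j\le16\,d\,(1+t)^p\ln(\chi+t\sqrt\kappa)+2T_k .
\end{equation}

Let $k\ge k_0$. Then $t\ge C_p$, $t^p\ge C_p^{\,p}\sqrt\kappa$ and $t^{1-p}\ge C_p^{1-p}\ln\chi$. Also $\ln(\chi+t\sqrt\kappa)\le\ln\chi+\ln(1+t^2)$. If $C_p$ is large enough, these bounds and \eqref{eq:T} imply
\[
16\,d\,(1+t)^p\ln(\chi+t\sqrt\kappa)\le\frac k4,\qquad T_k\le\frac k{32\sqrt\kappa}.
\]
By \eqref{eq:b2},
\[
\sum_{j\le k}\gamma_j\ge\frac{\gamma_*k}2\ge\frac k{2\sqrt\kappa}\ge16\,T_k .
\]
Since $r-r^2\le\gamma/2$ and $\theta\le\frac18$, we have $\theta r\le\theta r^2+\gamma/16$. Hence
\begin{equation}\label{eq:b3}
\sum_{j\le k}\theta_jr_j\le\frac18\sum_{j\le k}\gamma_j\qquad(k\ge k_0).
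\end{equation}
Now \eqref{eq:res} gives
\[
\nu_{k+1}\le\nu_1\exp\sum_{j\le k}\Big(\frac23\theta_jr_j-\frac{\gamma_j}4\Big)\le\nu_1\exp\Big(-\frac16\sum_{j\le k}\gamma_j\Big)\le\nu_1\exp\Big(-\frac k{12\sqrt\kappa}\Big).
\]

Next let $k_0\le b<\infty$, and compute the balance along the run just analyzed. For $0\le k\le k_0$ we have $b_{k+1}\ge b-k/8\ge\frac18$. For $k\ge k_0$, \eqref{eq:b3} gives $b_{k+1}\ge b$. By induction no round is capped, and the two runs coincide.

By \eqref{eq:error}, for $k\ge k_0$,
\[
\|x_{k+1}-x^*\|_P\le4\kappa^{3/2}\sqrt{\Psi_1\Psi_{k+1}}\;e^{-k/(12\sqrt\kappa)}\,\|x_1-x^*\|_P .
\]
With \eqref{eq:b1} this gives the stated number of rounds.

Finally let $\kappa=1$, so that $q=0$. Summing the second bound in \eqref{eq:S} gives $\bar\theta_kQ_k\le T_k\le8S_1\le4d\ln\chi$. Thus $u=Q_k/d$ satisfies $u(1+u)^{-p}\le32\ln\chi$. For large enough $C_p$ this implies $4(\sqrt{Q_k}+1)^2\le k_0$. We have $\sum_{j\le k}\beta_j\le\sqrt k$ and $\sum_{j\le k}r_j\le\sqrt{kQ_k}$. So \eqref{eq:res2} and the inequality of arithmetic and geometric means give
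\[
\nu_{k+1}\le\Big(\frac{2(\sqrt{Q_k}+1)}{\sqrt k}\Big)^k\nu_1\le(k_0/k)^{k/2}\nu_1 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\begin{proof}
a) Fix $\kappa>\kappa^*$ and a metric $P$ such that $f$ is $(P,\kappa)$-regular on a neighborhood $U$ of $x^*$. Local strong convexity makes $x^*$ the only minimizer. By Theorem~\ref{thm:global}, $x_j\to x^*$, so $x_j\in U$ for all $j\ge j_0$. By \eqref{eq:Psi} and \eqref{eq:SPsi}, $\Psi_k=O(k)$ and $S_k=O(\ln k)$.

We claim that
\begin{equation}\label{eq:c1}
\limsup_{k\to\infty}Q_k/k\le q^2 .
\end{equation}
This is clear if $Q_k$ is bounded. Otherwise $\bar\theta_k\to0$. In a capped round $\theta_j\ge\gamma_j/8$, so the negative term in \eqref{eq:Psi} is at most $-\gamma_*/64$. Summing \eqref{eq:Psi} gives
\[
\frac{\gamma_*}{64}\,n_k\le\Psi_{j_0}+\frac2{\gamma_*}\sum_{j\le k}\bar\theta_j=o(k).
\]
The right side of Lemma~\ref{lem:regret} is therefore $O(k^p\ln k)+O(k^{1-p})+o(k)=o(k)$. Its left side equals $\sum_{j=j_0}^k(r_j^2-q^2)/\gamma_*$. This proves \eqref{eq:c1}.

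By \eqref{eq:res2} and the inequality of arithmetic and geometric means,
\[
\nu_{k+1}\le\Big(\sqrt{Q_k/k}+T_k/k+2/\sqrt k\Big)^k\nu_1 .
\]
Hence $\limsup\nu_k^{1/k}\le q(\kappa)$. By \eqref{eq:error} and $\Psi_k=O(k)$, both $\|x_k-x^*\|$ and $\|\Delta_k\|$ are $O(\sqrt k\,\nu_k)$. Now let $\kappa\downarrow\kappa^*$.

b) Take $P=\nabla^2f(x^*)$, which is a metric in the full format. On a ball of small radius $\epsilon$ around $x^*$, the function $f$ is $(P,1+O(\epsilon))$-regular. So for large $k$, Lemma~\ref{lem:learn} applies in round $k$ with
\[
q=q_k=O\big(\|x_k-x^*\|+\|x_{k+1}-x^*\|\big).
\]
By a), $\sum q_k^2<\infty$. The second bound in \eqref{eq:S} then shows that $S_k$ is bounded and that $\sum\theta_kr_k^2<\infty$.

Since $S_k$ is bounded, $B_k$, $B_k^{-1}$ and $\Psi_k$ are bounded. By \eqref{eq:secant}, the gain $\gamma=4\ip sy/\|Bs+y\|_{B^{-1}}^2$ is then at least some $c\in(0,1]$ in all late rounds. In these rounds $\theta_k\ge\min\{\bar\theta_k,c/8\}\ge c\,\bar\theta_k$. Consequently $\bar\theta_kQ_k\le T_k$ is bounded. As $p<1$, $Q_k$ is bounded too.

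By \eqref{eq:error}, $\nu_k$ and $\|x_k-x^*\|$ are within constant factors of each other for large $k$. The first inequality in \eqref{eq:super} thus follows from \eqref{eq:res2}. The second follows from the first by the inequality of arithmetic and geometric means, because $\sum_{j\le k}(r_j+\beta_j)=O(\sqrt k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}

\begin{proof}
The lemmas are applied to the convex function $\tilde f(x)=\sum_i\tilde f_i(x_i)$, and $g=\nabla\tilde f(x)$. Constants do not depend on $k$. Let
\[
E(a)=\min_z\ F(z)+\tfrac{N\rho}2\|z-a\|^2=\min_z\ \sum_i\tilde f_i(z)+\psi_a(z),
\]
with minimizer $\hat z(a)$. The problem is strongly convex, so $\hat z$ is Lipschitz. The envelope $E$ is bounded below, and its gradient $\nabla E(a)=N\rho(a-\hat z(a))=\nabla F(\hat z(a))$ is Lipschitz.

\emph{Part 1: the agents track the anchor.}
The curvature of $\tilde f$ and the eigenvalues of $B$ lie in $[2\rho/3,4\rho/3]$. Hence $\|s\|_B^2\le2\ip sy$ and $\|y\|_{B^{-1}}^2\le2\ip sy$. It follows that $\gamma\ge\frac23$ and $\theta\ge\frac1{12}$.

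Clipping is the Frobenius projection onto a convex set that contains $B_k$. By \eqref{eq:X},
\[
\|B_k^{-1/2}(B_{k+1}-B_k)B_k^{-1/2}\|\le2\theta_kr_k\le\gamma_k/4 ,
\]
so \eqref{eq:m} holds with $m=\gamma_k/3$. Let $\nu_k(a)$ be the residual in round $k$ for the anchor $a$, so that $\nu_k=\nu_k(a_k)$. Lemma~\ref{lem:residual} gives $\nu_{k+1}(a_k)\le e^{-1/18}\nu_k$. By \eqref{eq:Ek}, the functions $\nu_k(\cdot)$ are uniformly Lipschitz. Thus $\nu_{k+1}\le e^{-1/18}\nu_k+O(R_{k+1})$. Since $R_{k+1}/R_k\to1$,
\begin{equation}\label{eq:d1}
\nu_k(a)=O(R_k)\qquad\text{uniformly for }\|a-a_{k-1}\|\le R_k .
\end{equation}

The point $z=z_k(a)$ satisfies $\sum_i(g_i+B_i(z-x_i))=N\rho\,a=\sum_i\nabla\tilde f_i(\hat z(a))$. Strong convexity of $\sum_i\tilde f_i$ therefore gives
\begin{equation}\label{eq:d2}
\|\nabla E_k(a)-\nabla E(a)\|=N\rho\,\|z-\hat z(a)\|
\le\tfrac32\sum_i\big\|\nabla\tilde f_i(z)-g_i-B_i(z-x_i)\big\|=O(\nu_k(a)).
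\end{equation}

\emph{Part 2: global convergence.}
By \eqref{eq:d1} and \eqref{eq:d2}, $E-E_k$ varies by $O(R_k^2)$ on the $k$th ball. So $a_k$ minimizes $E$ on this ball up to $O(R_k^2)$. Comparison with a gradient step of length $R_k$ gives
\begin{equation}\label{eq:d3}
E(a_k)\le E(a_{k-1})-R_k\|\nabla E(a_{k-1})\|+O(R_k^2).
\end{equation}
Since $\sum R_k^2<\infty$, we get $\sum R_k\|\nabla E(a_{k-1})\|<\infty$. The increments of $\|\nabla E(a_k)\|^2$ are $O(R_k\|\nabla E(a_{k-1})\|+R_k^2)$, so this sequence converges. Its limit is zero because $\sum R_k=\infty$.

By \eqref{eq:d2}, $\|\nabla F(z_k)\|\le\|\nabla E(a_{k-1})\|+O(R_k)$. Hence $\nabla F(z_k)\to0$ and $\sum R_k\|\nabla F(z_k)\|<\infty$. Together with \eqref{eq:d1} and $\sum_{j\le k}R_j\ge\sqrt k/\ln(k+1)$, this proves a). It also follows that $z_k-a_k\to0$, and so $z_{k+1}-z_k\to0$.

\emph{Part 3: the error is $O(R_k)$.}
Assume the hypotheses of b). By a), $z^*$ is stationary, and it is an isolated stationary point. On each small closed annulus around $z^*$, $\|\nabla F\|$ is bounded away from zero. Late iterates cannot lie in the annulus, and their steps are too short to jump over it. Hence $z_k\to z^*$ and $a_k\to z^*$.

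We have $\hat z(z^*)=z^*$. Near $z^*$, $E$ is $C^2$, and $\nabla^2E(z^*)=N\rho H(H+N\rho I)^{-1}\succ0$ with $H=\nabla^2F(z^*)$. So $E$ is $\mu$-strongly convex near $z^*$ for some $\mu>0$. Put $D_k=E(a_k)-E(z^*)$. For large $k$, \eqref{eq:d3} gives
\[
0\le D_k\le D_{k-1}-cR_k\sqrt{D_{k-1}}+CR_k^2
\]
with constants $c,C>0$. There are two cases.
\begin{itemize}
\item If $\sqrt{D_{k-1}}\ge2CR_k/c$, then $\sqrt{D_k}\le\sqrt{D_{k-1}}-cR_k/4$.
\item Otherwise $\sqrt{D_k}\le C'R_k$ for a constant $C'$.
\end{itemize}
The second case occurs infinitely often, since $\sum R_k=\infty$. Since $R_{k-1}-R_k=o(R_k)$, the first case preserves the bound $\sqrt{D_k}\le C'R_k$ for large $k$. Thus $D_k=O(R_k^2)$. By \eqref{eq:d1} and \eqref{eq:d2}, $\|x_k-x^*\|=O(R_k)$.

\emph{Part 4: the miss ratios are square summable.}
Let $P=\nabla^2\tilde f(x^*)$, whose eigenvalues lie in $[2\rho/3,4\rho/3]$. The derivative of $S$ with respect to an eigenvalue $t$ of $B$, with the eigenvectors fixed, is $u^\top(B+P)^{-1}u-\frac1{2t}$, where $u$ is the unit eigenvector. This lies between
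\[
\frac1{t+4\rho/3}-\frac1{2t}\qquad\text{and}\qquad\frac1{t+2\rho/3}-\frac1{2t}.
\]
It is nonnegative for $t\ge4\rho/3$ and nonpositive for $t\le2\rho/3$. So clipping does not increase $S$.

By Part 3 and the Lipschitz continuity of the Hessians, Lemma~\ref{lem:learn} applies in all late rounds with $q=O(R_k)$. Therefore $S_{k+1}\le S_k-r_k^2/96+O(R_k^2)$, and $\sum r_k^2<\infty$.

Put $\epsilon_k=r_k+\beta_k$, which tends to zero. By \eqref{eq:sy},
\begin{equation}\label{eq:d4}
\bz_k-x_{k+1}=v_k+\beta_k\Delta_k,\qquad g_{k+1}-g_k-B_k\Delta_k=B_k(v_k-\beta_k\Delta_k).
\end{equation}
Both are $O(\epsilon_k\nu_k)$, and hence so is $\nabla\tilde f(\bz_k)-g_k-B_k\Delta_k$. At $a=a_k$, the estimate \eqref{eq:d2} thus improves to
\begin{equation}\label{eq:d5}
\|\nabla E_k(a_k)-\nabla E(a_k)\|=O(\epsilon_k\nu_k)=o(R_k).
\end{equation}

\emph{Part 5: the ball becomes inactive.}
Let $k$ be large. If $a_k$ is in the interior of the ball, then $\nabla E_k(a_k)=0$ and $z_k=a_k$. By \eqref{eq:d5} and strong convexity,
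\begin{equation}\label{eq:d6}
\|z_k-z^*\|=O(\epsilon_k\nu_k),\qquad D_k=o(R_k^2).
\end{equation}
If $a_k$ is on the boundary, optimality gives $\nabla E_k(a_k)^\top(a_{k-1}-a_k)\ge0$. By \eqref{eq:d5} and strong convexity,
\begin{equation}\label{eq:d7}
D_{k-1}\ge D_k+\nabla E(a_k)^\top(a_{k-1}-a_k)+\tfrac\mu2R_k^2\ge D_k+\tfrac\mu4R_k^2 .
\end{equation}
If all late anchors were on the boundary, \eqref{eq:d7} would give $D_k\ge\frac\mu4\sum_{j>k}R_j^2$. This contradicts $D_k=O(R_k^2)$. So interior anchors occur infinitely often. By \eqref{eq:d6} and \eqref{eq:d7}, a late interior anchor cannot be followed by a boundary one. Hence \eqref{eq:d6} holds for all large $k$.

Now $\nu_k=O(\|z_k-z^*\|+\|x_k-x^*\|)$, so \eqref{eq:d6} and $\epsilon_k\to0$ give $\nu_k=O(\|x_k-x^*\|)$. By \eqref{eq:d4} and \eqref{eq:d6},
\[
\|x_{k+1}-x^*\|=O(\epsilon_k\nu_k)=O\big(\epsilon_k\|x_k-x^*\|\big).
\]
This is the first inequality in \eqref{eq:super}. The second follows as in Appendix~\ref{app:local}.
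\end{proof}

\end{document}
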